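# Simple Path Constraints Beyond Spectral Radius One: Deterministic Approximation and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic reasoning on simple path constraints is tractable on acyclic graphs and intractable in general. We determine how far the tractable case extends, in terms of the spectral radius $\rho$ of the matrix of edge odds, when a relative error $\varepsilon$ is allowed. Acyclic instances are those with $\rho=0$. On $n$ vertices, we give deterministic fully polynomial approximation schemes for the probability of the constraint and for the conditioned entropy when $\rho\le 1+O(\ln n/n)$. If opposite edges have equal odds, the range grows to $\rho\le 1+O(\sqrt{\ln n/n})$. Neither window can be widened by an unbounded factor, assuming ETH for the first and Gap-ETH for the second. The second window comes from an inequality for all symmetric nonnegative matrices: simple paths of length $\ell$ have total weight at most $e\,n\rho^\ell\exp(-\ell^2/(36n))$. We also construct instances with $\rho<1$ on which a DNNF that accepts only valid paths needs size $2^{\Omega(\sqrt n)}$ to retain half of their probability.

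**Keywords:** Neurosymbolic, Probabilistic reasoning, Approximate counting, Lower bounds

## 1 Introduction

Several neurosymbolic techniques read the outputs of a neural network as independent probabilities and combine them with a logical constraint [2, 3]. Training then requires the probability of the constraint (`PQE`) or the entropy of the conditioned distribution (`EQE`). A recurring example is route prediction, where the predicted edges must form a simple path.

Ledaguenel, Hudelot and Khouadjia [1] place two languages of path constraints on their complexity map. The acyclic language `ASPath` compiles efficiently to `d-DNNF`, so both problems are tractable for it. The general language `SPath` is intractable for both. They ask which languages admit a fully polynomial-time approximation scheme (FPTAS) for `PQE` and `EQE`.

We study **how far acyclicity can be relaxed** before approximation becomes hard. We measure the departure from acyclicity by the **spectral radius** $\rho$ of the matrix of edge odds. The sum of the weights of all walks diverges at $\rho=1$, but deterministic approximation remains possible in a window above this value. The width of the window depends on whether the odds are symmetric.

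Sections 2 and 3 fix the definitions, and Section 4 treats knowledge compilation. Section 5 states the approximation results, whose longer proofs are in Section 6. Sections 7 and 8 discuss earlier work and open questions.

We make three contributions. First, we give a deterministic FPTAS for both problems when $\rho\le1+O(\ln n/n)$, and show that this window is optimal under ETH. Second, our main result is that the window for symmetric odds has width $\Theta(\sqrt{\ln n/n})$, where the lower bound assumes Gap-ETH. Finally, we prove unconditionally that compiling a subset of the valid paths into a polynomial-size `DNNF` cannot give these approximations.

## 2 Preliminaries

### 2.1 Simple path constraints

A theory in `SPath` is a directed graph $G=(V,E)$ with one variable per edge. We write $n=|V|$ and assume that there are no self-loops. The theory accepts the edge sets of **total paths**, which are the nonempty simple paths from a source to a sink. A vertex that is neither a source nor a sink is **inner**.

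An **instance** $I$ is a satisfiable theory with rational probabilities $p_e\in(0,1)$. Its bit size is $|I|$. The **odds** of an edge are $w_e=p_e/(1-p_e)$, which can be any positive rational. The **weight** $w(\gamma)$ of a walk is the product of the odds along it, and its **length** is its number of edges.

Let $A$ be the $n\times n$ matrix containing the odds of the edges between inner vertices, with zeros elsewhere. We write $\rho$ for its spectral radius and set $\rho_+=\max(1,\rho)$. The theory is in `ASPath` iff $\rho=0$. The instance is **symmetric** if $A=A^{\mathsf T}$. Edges at sources and sinks are unrestricted.

### 2.2 Probabilistic reasoning

Let $Z$ be the sum of the weights of all total paths. `PQE` asks for $Z\prod_e(1-p_e)$, and `EQE` asks for the entropy of the distribution $w(\gamma)/Z$.

Let $Z(x,y)$ be the weight of the simple paths from $x$ to $y$ in $A$, with $Z(x,x)=1$. By summing over the first and last edges of a total path, approximating $Z$ reduces to approximating the numbers $Z(x,y)$.

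### 2.3 Complexity assumptions

**ETH** states that, for some $c>0$, satisfiability of 3-CNFs with $N$ variables and clauses in total cannot be decided in time $O(2^{cN})$ [5].

**Gap-ETH** [6, 7] states that, for some constants $c,\sigma,d>0$, the following problem cannot be solved in time $O(2^{cN})$. Given a 3-CNF with $N$ variables, each occurring at most $d$ times, distinguish the satisfiable case from the case where every assignment violates at least $\sigma N$ clauses. Bounding the occurrences loses no generality [8]. For suitable $\sigma$ and $d$, this gap problem is NP-hard [8, 9].

## 3 Scalability

Scalability in [1] refers to exact reasoning. We use its approximate counterpart.

**Definition 1.** An **FPTAS** on a class of instances is a deterministic algorithm that returns the required value within a factor $1\pm\varepsilon$, in time polynomial in $|I|$ and $1/\varepsilon$.

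*Example 1.* If the odds are the transition probabilities of a Markov chain, then $\rho\le1$. With a single source, $Z$ is the probability that the chain reaches a sink without repeating a state. This probability can be exponentially small.

*Remark 1.* Exact `PQE` stays #P-hard under any fixed positive bound on $\rho$. If all odds equal $2^{-q}$ with $q>|E|$, the digits of $Z$ in base $2^q$ count the total paths of each length. Counting these paths is #P-hard [4].

## 4 Knowledge compilation

One way to handle a cyclic constraint is to discard some valid paths and compile the rest, as is done with a length cutoff in [3]. The next example limits every such rule.

**Proposition 1.** *There are symmetric instances with $n$ inner vertices and $\rho<1$ on which every `DNNF` that accepts only total paths, of combined weight at least $Z/2$, has size $2^{\Omega(\sqrt n)}$.*

*Proof.* We use the complete graph with odds $1/n$. A gate that splits a typical path must separate two disjoint sets of about $\sqrt n$ vertices. Section 6.1 gives the details. ∎

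## 5 A complexity map

Table 1 summarizes the results, which hold for both `PQE` and `EQE`.

| Instances | Time, up to $\mathrm{poly}(\lvert I\rvert,1/\varepsilon)$ | Widest bound on $\rho-1$ with an FPTAS | Assumption for optimality |
|---|---|---|---|
| Directed | $\exp(O(n\ln\rho_+))$ | $\Theta(\ln n/n)$ | ETH |
| Symmetric | $\exp(O(n\ln^2\rho_+))$ | $\Theta(\sqrt{\ln n/n})$ | Gap-ETH |

*Table 1: Deterministic approximation for `SPath`.*

Both upper bounds use the following algorithm.

**Proposition 2.** *Suppose we are given a nonnegative rational $n\times n$ matrix $A$, a rational $\varepsilon\in(0,1/2]$, and positive integers $L\le n$ and $B$ such that, from every vertex:*

1. *the walks of length at most $L$ have total weight at most $B$;*
2. *the simple paths of length exactly $L$ have total weight at most $\varepsilon/(16nB)$.*

*Then every $Z(x,y)$ can be approximated within $1\pm\varepsilon$ in deterministic time polynomial in $B$, $1/\varepsilon$ and the bit size of $A$.*

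*Proof.* We extend a weighted list of partial paths one edge at a time and compress the list after each step. Section 6.2 gives the details. ∎

### 5.1 Directed constraints

**Proposition 3.** *`PQE` and `EQE` on `SPath` can be approximated within $1\pm\varepsilon$ in deterministic time $\mathrm{poly}(|I|,1/\varepsilon)\,\rho_+^{O(n)}$.*

*Proof.* Try $r=(1+1/n)^i$ for $i=0,1,\dots$ until $(\mathrm{Id}-A/r)\varphi=\mathbf 1$ has a positive solution $\varphi$. This happens exactly when $r>\rho$. We obtain $r\ge1$ with

$$\rho<r\le(1+1/n)\rho_+ .\tag{1}$$

Replace $A(x,y)$ by $A(x,y)\varphi(y)/\varphi(x)$. This multiplies $Z(x,y)$ by a known factor and makes every row sum at most $r$. Proposition 2 applies with $L=n$ and $B=\lceil(n+1)r^n\rceil$, since no simple path has length $n$. This proves the claim for `PQE`. Section 6.3 extends it to `EQE`. ∎

**Proposition 4.** *Let $\alpha(n)\to\infty$ and $\delta>0$. Under ETH, neither `PQE` nor `EQE` has an FPTAS on instances with $\rho\le1+\alpha(n)\ln n/n$. Unless P = NP, neither has one on instances with $\rho\le1+n^{-1+\delta}$.*

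*Proof.* Deciding whether a digraph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-hard. The reduction from 3-SAT in [10] uses a constant-size gadget per literal occurrence, so it has linear size.

Remove the edges entering $s_1,s_2$ or leaving $t_1,t_2$, and add the edge $(s_1,t_2)$. This preserves the answer. Let $m$ be the number of edges, and give each edge $(u,v)$ odds $1/\mathrm{outdeg}(u)$.

Join $t_1$ to $s_2$ by a chain of $T\ge10m$ diamonds. A diamond consists of two parallel paths of length two, each with successive odds $r/2$ and $1$, where $r=1+3m/T$. Delete the vertices that lie on no walk from $s_1$ to $t_2$. If this deletes the chain, the answer is no. Otherwise $3T\le n\le4T$, and the row sums give $\rho\le r\le1+12m/n$.

There are at most $2^m$ total paths that avoid the chain. Their weight is at most $1$, because they describe disjoint events for a random walk. A no-instance therefore has $Z\le1$ and entropy at most $m$ bits.

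In a yes-instance, the paths through the chain have weight at least $2^{-m}r^T\ge2^{2m}$. They have probability at least $1/2$ and make $T$ independent fair choices. The entropy is thus at least $T/2\ge5m$ bits.

An FPTAS for either problem, run with a constant $\varepsilon$, separates the two cases. Taking $T$ to be a large power of $m$ proves the second claim. For the first, fix $\eta>0$ and take $T=\lceil2^{\eta m}\rceil$. Then $\rho\le1+O(\eta^{-1}\ln n/n)$, so the instance is in the class for large $m$. We would decide it in time $2^{O(\eta m)}$ for every $\eta>0$, contradicting ETH. ∎

### 5.2 Symmetric constraints

With symmetric weights, a long walk cannot avoid itself cheaply.

**Proposition 5.** *Let $A$ be a symmetric nonnegative $n\times n$ matrix of spectral radius $\rho$. For $1\le\ell<n$, the total weight $S_\ell$ of its oriented simple paths of length $\ell$ satisfies*

$$S_\ell\le e\,n\,\rho^\ell\exp\!\Big(-\frac{\ell^2}{36n}\Big).$$

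*Proof.* We compare a random simple path with a Markov chain that has the same edge frequencies. From a typical vertex of the path, the chain returns to the path within $O(n/\ell)$ steps. By symmetry, it often returns to the part already visited. Section 6.4 gives the details. ∎

*Remark 2.* The complete graph has $S_\ell=n\rho^\ell\prod_{i<\ell}(1-i/(n-1))$, so the exponent is optimal up to its constant. The directed cycle has $S_\ell=n\rho^\ell$, so symmetry cannot be dropped.

**Proposition 6.** *On symmetric instances, `PQE` and `EQE` can be approximated within $1\pm\varepsilon$ in deterministic time $\mathrm{poly}(|I|,1/\varepsilon)\exp(O(n\ln^2\rho_+))$.*

*Proof.* Find $r$ as in (1), without rescaling $A$. Set

$$\Lambda=\ln(144n^4/\varepsilon),\qquad L_0=144\,n\ln r+\sqrt{72n\Lambda}.$$

Choose an integer in $[L_0,L_0+2]$, and let $L$ be the smaller of this integer and $n$. Put $B=\lceil2n^2r^L\rceil\le3n^2r^L$.

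Symmetry gives $(A^j\mathbf 1)(x)\le\sqrt n\,r^j$, so the first condition of Proposition 2 holds. The second is vacuous if $L=n$. Otherwise $L^2/(36n)\ge2L\ln r+\Lambda$, and Proposition 5 gives

$$S_L\le\frac{\varepsilon}{48n^3r^L}\le\frac{\varepsilon}{16nB}.$$

Finally, $\ln B=O(n\ln^2r+\Lambda)=O(n\ln^2\rho_++\Lambda)$. This proves the claim for `PQE`, and Section 6.3 extends it to `EQE`. ∎

**Proposition 7.** *Let $\alpha(n)\to\infty$ and $\delta>0$. Under Gap-ETH, neither `PQE` nor `EQE` has an FPTAS on symmetric instances with $\rho\le1+\alpha(n)\sqrt{\ln n/n}$. Unless P = NP, neither has one on symmetric instances with $\rho\le1+n^{-1/2+\delta}$.*

*Proof.* A clique on $K$ vertices can simulate an edge of large constant weight while keeping $\rho\le1+O(K^{-1/2})$. We substitute such cliques into a gap instance of longest path. Section 6.5 gives the details. ∎

**Corollary 8.** *For every constant $C$, `PQE` and `EQE` have an FPTAS on instances with $\rho\le1+C\ln n/n$, and on symmetric instances with $\rho\le1+C\sqrt{\ln n/n}$. Under ETH and Gap-ETH respectively, $C$ cannot be replaced by a function tending to infinity.*

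## 6 Proofs

### 6.1 Knowledge compilation

*Proof of Proposition 1.* Take $n$ inner vertices, with all edges between them at odds $1/n$. Add a source joined to each of them with odds $1/n$, and a sink reached from each with odds $1$. Then $\rho=1-1/n$.

The total paths with $\ell$ inner vertices have combined weight $\prod_{i<\ell}(1-i/n)$. This is at most $e^{-\ell(\ell-1)/(2n)}$, and at least $1/2$ when $\ell\le\sqrt n$. Hence $Z\ge\lfloor\sqrt n\rfloor/2$. For large $n$, the circuit must therefore accept paths of combined weight at least $1$ with $\sqrt n/8\le\ell\le n/2$.

We may assume that the circuit has fan-in two and no constants. A **certificate** of an accepted state keeps one true child of each visited $\lor$-gate and both children of each visited $\land$-gate. Every certificate mentions all variables, because two total paths never differ in exactly one variable.

For a gate $u$, call an edge **red** if its variable occurs below $u$, and **blue** otherwise. Let $R_u$ be the set of paths with a certificate through $u$. By decomposability, the red edges of one member of $R_u$ and the blue edges of another form a member of $R_u$ [11].

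Descend a certificate, always taking a child with the most positive literals below it in the certificate. This shows that each accepted path belongs to some $R_u$ in which it is **balanced**, meaning that each color has at least a third of its edges.

Fix $u$. By the exchange property, red in-degree minus red out-degree at each vertex is the same for all members of $R_u$. They therefore change color at the same set of inner vertices, say $j$ of them. Let $U$ be the set of vertices that have two red edges in some member, and define $U'$ likewise for blue. The exchange property gives $U\cap U'=\emptyset$, so one of these sets has size at most $n/2$.

Consider balanced members with $\ell$ inner vertices. There are at most $2\ell^j$ choices for the first color and the positions of the $j$ fixed vertices. Each choice determines which other positions are filled from $U$ and which from $U'$. There are at least $\ell/3-j-1$ positions of each kind. For $\ell\le n/2$, these members have weight at most

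$$2(\ell/n)^j\,2^{-(\ell/3-j-1)}\le4\cdot2^{-\ell/3}.$$

Summing over $\ell\ge\sqrt n/8$, one gate accounts for weight at most $20\cdot2^{-\sqrt n/24}$. The circuit thus has at least $2^{\sqrt n/24}/20$ gates. ∎

### 6.2 Deterministic approximation

*Proof of Proposition 2.* Fix a target $t$ and write $h(x)=Z(x,t)$. Vertices that cannot reach $t$ have $h(x)=0$, and we delete them.

**Bounded memory.** Call a walk **admissible** if no vertex repeats within $L$ steps. Let $Z^*(x,y)$ be the weight of the admissible walks from $x$ to $y$, and put $\eta=\varepsilon/(16nB)$.

An admissible walk splits into simple blocks of length $L$ and a shorter remainder. Those starting at a given vertex therefore have weight at most $B/(1-\eta)\le2B$. The closed ones of positive length contain at least one block, so they have weight at most $2B\eta$.

Cut a walk at its last visit to its first vertex, follow the next edge, and repeat. This encodes it as a simple path with one closed subwalk at each vertex. Subwalks of admissible walks are admissible, so

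$$Z(x,y)\le Z^*(x,y)\le(1+2B\eta)^nZ(x,y)\le(1+\varepsilon/4)Z(x,y).\tag{2}$$

**Joining paths.** Take simple paths from $x$ to $y$ and from $y$ to $t$. Let $u$ be the first vertex of the former that lies on the latter. Switching at $u$ gives a simple path from $x$ to $t$, and leaves simple paths from $u$ to $y$ and from $y$ to $u$. These three paths determine the original pair. Hence

$$Z(x,y)h(y)\le h(x)\sum_uZ(u,y)Z(y,u)\le4B^2h(x).$$

Assume for now that we know rationals $g(x)$ of polynomial bit size with $g\le h\le12g$ and $g(t)=1$. With $D=96nB^2$, we obtain

$$\sum_yZ^*(x,y)g(y)\le D\,g(x).\tag{3}$$

**Continuations as inner products.** Write $\mathrm{end}(\gamma)$ for the last vertex of a walk. For an admissible $\gamma$, an integer $k\ge0$ and a function $0\le q\le g$ on vertices, define

$$f_{k,q}(\gamma)=\sum_{\omega}w(\omega)\,q(\mathrm{end}(\omega)).$$

The sum runs over the walks $\omega$ of length $k$ from $\mathrm{end}(\gamma)$ such that $\gamma\omega$ is admissible.

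For $0\le i\le L$, let $F_i(\gamma)$ consist of the last $L+1-i$ vertices of $\gamma$, or all of them if there are fewer. For a walk $\zeta=(\zeta_0,\dots,\zeta_m)$ with $0\le m\le L$, let $\chi_\gamma(\zeta)$ be the indicator of

$$\zeta_0=\mathrm{end}(\gamma),\qquad\zeta_i\notin F_i(\gamma)\ \text{ for }0<i<m,\qquad\zeta_m\in F_m(\gamma).$$

For $m\ge1$, this says that $\zeta$ first conflicts with $\gamma$ at its last step. If $\omega$ is admissible of length $k$, with prefixes $\omega_{\le m}$, then

$$\mathbf 1[\omega_0=\mathrm{end}(\gamma),\ \gamma\omega\text{ admissible}]=\chi_\gamma(\omega_{\le0})-\sum_{m=1}^{\min(k,L)}\chi_\gamma(\omega_{\le m}).\tag{4}$$

Equip functions on all walks of length at most $L$ with the inner product $\langle a,b\rangle=\sum_\zeta w(\zeta)a(\zeta)b(\zeta)$. Define

$$\Phi(\gamma)(\zeta)=\chi_\gamma(\zeta)\,g(\mathrm{end}(\zeta)).$$

Substituting (4) gives $f_{k,q}(\gamma)=\langle\Phi(\gamma),u_{k,q}\rangle$, where

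$$u_{k,q}(\zeta)=\frac{\pm1}{g(\mathrm{end}(\zeta))}\sum_{\xi:\ \zeta\xi\text{ admissible of length }k}w(\xi)\,q(\mathrm{end}(\xi)).$$

The sign is positive iff $\zeta$ has length zero. The vector $u_{k,q}$ does not depend on $\gamma$. Its entries are at most $D$ in absolute value by (3), so $\|u_{k,q}\|\le D\sqrt{nB}$.

We never compute $u_{k,q}$. We only need the numbers $\langle\Phi(\gamma),\Phi(\gamma')\rangle$, which vanish unless the two walks end at the same vertex. In that case, we sum $w(\zeta)g(\zeta_m)^2$ over the walks from that vertex that avoid $F_i(\gamma)\cup F_i(\gamma')$ at each intermediate step $i$ and end in $F_m(\gamma)\cap F_m(\gamma')$. These walks need not be simple, so matrix products give the sum exactly in polynomial time.

**A potential.** Let $a_k(v)\in[1,B]$ be the weight of the walks of length at most $k\le L$ from $v$. For $\gamma=(\gamma_0,\dots,\gamma_j)$, set

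$$\Psi(\gamma)=\sum_{i=0}^{\min(L,j)}g(\gamma_{j-i})\,a_{L-i}(\gamma_j).$$

Since $\Psi(\gamma)\ge g(x)$ for all $x\in F_0(\gamma)$, we have $\|\Phi(\gamma)\|\le\sqrt B\,\Psi(\gamma)$. Also, $\sum_xA(v,x)a_{k-1}(x)\le a_k(v)$. Applying this term by term gives

$$\sum_{x:\ \gamma x\text{ admissible}}A(\gamma_j,x)\Psi(\gamma x)\le\Psi(\gamma)+B f_{1,g}(\gamma).\tag{5}$$

**Compression.** Let $\nu$ be a finite list of admissible walks with positive masses. Write $\nu(f)=\sum_\gamma\nu(\gamma)f(\gamma)$ and $N=\nu(\Psi)$. The vectors $y_\gamma=\Phi(\gamma)/\Psi(\gamma)$ have norm at most $\sqrt B$. Under the probabilities $\nu(\gamma)\Psi(\gamma)/N$, their mean is $\bar y=\nu(\Phi)/N$.

Choose walks $\gamma^1,\dots,\gamma^M$ from the list, one after another and with repetition allowed, so that

$$\Big\langle\sum_{i'<i}(y_{\gamma^{i'}}-\bar y),\ y_{\gamma^i}-\bar y\Big\rangle\le0.$$

A choice exists because this expression has mean zero, and the inner products above let us find it. Expanding the square gives $\|\sum_i(y_{\gamma^i}-\bar y)\|^2\le4BM$.

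Let $\mu$ give mass $N/(M\Psi(\gamma^i))$ to each chosen walk. Then $\mu(\Psi)=N$ and $\|\mu(\Phi)-\nu(\Phi)\|\le2N\sqrt{B/M}$. Take

$$\delta=\frac{\varepsilon}{8n^2BD},\qquad M=\lceil4nB^2D^2/\delta^2\rceil.$$

By Cauchy–Schwarz, simultaneously for all $k$ and $q$,

$$|\mu(f_{k,q})-\nu(f_{k,q})|\le\delta N.\tag{6}$$

**The algorithm.** To estimate $h(s)$, let $\nu_0$ give mass $1$ to the walk of length zero at $s$. Compress $\nu_j$ to $\mu_j$, leaving an empty list unchanged. Form $\nu_{j+1}$ from all admissible one-edge extensions of $\mu_j$, multiplying masses by edge weights. Return

$$\widehat Z=\sum_{j<n}\nu_j(f_{0,\mathbf 1_t}).$$

Put $N_j=\nu_j(\Psi)$. Since $\nu_{i+1}(f_{k,q})=\mu_i(f_{k+1,q})$, telescoping (6) gives

$$|\nu_j(f_{0,q})-f_{j,q}(s)|\le\delta\sum_{i<j}N_i.\tag{7}$$

By (5), (7) and (3), for $j<n$,

$$N_j\le B\sum_{i\le j}\nu_i(f_{0,g})\le BD\,g(s)+B\delta n^2\max_{i<j}N_i.$$

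As $B\delta n^2\le1/2$, induction gives $N_j\le2BD\,g(s)$. By (7), the output differs from $\sum_{j<n}f_{j,\mathbf 1_t}(s)$ by at most $\varepsilon h(s)/4$. This last sum lies between $Z(s,t)$ and $Z^*(s,t)$. By (2), the relative error is at most $\varepsilon/2$.

Each list has at most $nM$ entries. Every mass in $\nu_{j+1}$ is $N_j$ times a rational of polynomial bit size, and $N_{j+1}/N_j$ is a sum of at most $nM$ rationals of polynomial bit size. Exact arithmetic therefore takes polynomial time.

**Finding $g$.** Both hypotheses remain true for $\theta A$ when $\theta\le1$. Let $h_\theta$ denote $h$ for this matrix. Start at the largest integer power $\theta$ of $1+1/n$ with $\theta\le1/(2nB)$. The row sums of $\theta A$ are then at most $1/(2n)$. The encoding used for (2), now applied to all walks, gives

$$h_\theta(x)\le(\mathrm{Id}-\theta A)^{-1}(x,t)\le\Big(1-\frac1{2n}\Big)^{-n}h_\theta(x)\le2h_\theta(x).$$

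Suppose we have estimates $\tilde h(x)\in[h_\theta(x),2h_\theta(x)]$ for some $\theta<1$. Let $g(x)$ be the power of two in $(\tilde h(x)/4,\tilde h(x)/2]$, and reset $g(t)=1$. For $\theta'=(1+1/n)\theta$ we have $h_\theta\le h_{\theta'}\le e\,h_\theta$, so $g\le h_{\theta'}\le12g$.

Run the algorithm on $\theta'A$ from every start vertex and multiply its outputs by $3/2$. This gives estimates of the same quality at $\theta'$. After $O(n\ln(nB))$ stages we reach $\theta=1$ and return the unmultiplied outputs. ∎

### 6.3 Entropy

*End of the proofs of Propositions 3 and 6.* A **class** is the set of total paths with a given prefix. We can approximate its weight by deleting the vertices of the prefix other than its last. This preserves symmetry of $A$ and does not increase $\rho$.

We first approximate the entropy $\mathsf H_{\mathcal C}$ within a nonempty class $\mathcal C$ additively. Let $W\ge1$ be an integer bound on $\sum_e|\ln w_e|$ that is polynomial in $|I|$. Set $F(\beta)=\ln\sum_{\gamma\in\mathcal C}w(\gamma)^\beta$. Then $\mathsf H_{\mathcal C}=F(1)-F'(1)$ and $0\le F''\le W^2$. For $\tau=\varepsilon/(nW^2)$, the quotient $(F(1)-F(1-\tau))/\tau$ is within $\varepsilon$ of $F'(1)$.

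It suffices to know both values of $F$ within $O(\varepsilon\tau)$. Round each $w_e^{1-\tau}$ to a rational within a factor $e^{\varepsilon\tau/n}$, treating equal weights equally. The new weights are at most $e^{2/n}$ times the old ones, so the running time bounds are preserved.

To obtain a relative error, build a total path $\gamma^*$ greedily. At each step, estimate the weights of all one-edge extensions of the current class within $1\pm1/3$, and select the largest estimate. The nonempty rejected classes $\mathcal C_i$ are polynomially many and partition the other total paths. Each has at most twice the weight of the class selected at the same step, so its probability $q_i$ is at most $2/3$.

With $X=\sum_iw(\mathcal C_i)/w(\gamma^*)$, the entropy equals

$$\frac{\ln(1+X)}{1+X}+\sum_iq_i\Big(\ln\frac1{q_i}+\mathsf H_{\mathcal C_i}\Big).$$

All terms are nonnegative, and $\ln(1/q_i)\ge\ln(3/2)$. Relative errors $\varepsilon$ in the class weights and additive errors $O(\varepsilon)$ in their entropies therefore give relative error $O(\varepsilon)$ in every term. ∎

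### 6.4 Long paths with symmetric weights

*Proof of Proposition 5.* Assume $S_\ell>0$. Draw a simple path $\gamma=(\gamma_0,\dots,\gamma_\ell)$ with probability $w(\gamma)/S_\ell$. Its law is invariant under reversal.

Let $f(u,v)$ be the probability that $\gamma$ uses the oriented edge $(u,v)$, and let $f(u)=\sum_vf(u,v)$. Then

$$f(u,v)=f(v,u),\qquad\sum_uf(u)=\ell,\qquad\Pr(u\in\gamma)\le2f(u).$$

On the vertices with $f(u)>0$, define a Markov chain by $Q(u,v)=f(u,v)/f(u)$. The distribution $f/\ell$ is stationary. Write $Q(\gamma)$ for the product of the transition probabilities along $\gamma$.

**Comparing weights.** The symmetry of $f$, Jensen's inequality and the Rayleigh bound give

$$
\begin{aligned}
\mathbb E\ln\frac{w(\gamma)}{Q(\gamma)}
&=\sum_{f(u,v)>0}f(u,v)\ln\frac{A(u,v)\sqrt{f(u)f(v)}}{f(u,v)}\\
&\le\ell\ln\frac{\sum_{u,v}A(u,v)\sqrt{f(u)f(v)}}{\ell}\le\ell\ln\rho.
\end{aligned}\tag{8}
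$$

**Returning to the path.** Put $k=\lceil8n/\ell\rceil\le9n/\ell$. For a fixed $\gamma$, let $b_i$ be the probability that the chain started at $\gamma_i$ avoids all vertices of $\gamma$ at times $1,\dots,k$.

For the stationary chain, consider the events "at time $j$ it is on $\gamma$, and during the next $k$ steps it is not", for $0\le j<k$. They are disjoint, and each has probability $\sum_if(\gamma_i)b_i/\ell$. Hence $\sum_if(\gamma_i)b_i\le\ell/k$ for every $\gamma$. By Cauchy–Schwarz,

$$\mathbb E\sum_ib_i\le\Big(\mathbb E\sum_if(\gamma_i)b_i^2\Big)^{1/2}\Big(\mathbb E\sum_i\frac1{f(\gamma_i)}\Big)^{1/2}\le\sqrt{\frac\ell k\cdot2n}\le\frac\ell2.$$

**Returning to the past.** Let $c_i$ be the probability that the chain started at $\gamma_i$ visits $\{\gamma_0,\dots,\gamma_i\}$ at some time in $1,\dots,k$. Define $c_i'$ likewise for $\{\gamma_i,\dots,\gamma_\ell\}$. Then $c_i+c_i'\ge1-b_i$. Reversal gives $\mathbb E\sum_ic_i=\mathbb E\sum_ic_i'$, so both are at least $\ell/4$.

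Discard the at most $k$ indices $i>\ell-k$, and split the others by their residue modulo $k$. For one of these sets $J$, possibly empty, the sum $X(\gamma)=\sum_{i\in J}c_i$ satisfies

$$\mathbb EX\ge\frac{\ell}{4k}-1\ge\frac{\ell^2}{36n}-1.\tag{9}$$

**The cost of avoiding the past.** Now let $\omega$ be a trajectory of $Q$ from a fixed vertex. Define $c_i(\omega)$ as above. It depends only on $\omega_0,\dots,\omega_i$. Let $I_i$ indicate that the next $k$ steps avoid these vertices. Then

$$\mathbb E[I_ie^{c_i}\mid\omega_0,\dots,\omega_i]=(1-c_i)e^{c_i}\le1.$$

The indices in $J$ are at least $k$ apart, so successive conditioning gives $\mathbb E\prod_{i\in J}I_ie^{c_i}\le1$. Every $I_i$ equals $1$ on a simple trajectory of length $\ell$. Summing over start vertices yields $\sum_\gamma Q(\gamma)e^{X(\gamma)}\le n$.

Returning to the random simple path, Jensen's inequality and (8) give

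$$\ln n\ge\ln\mathbb E\Big[\frac{S_\ell\,Q(\gamma)\,e^{X(\gamma)}}{w(\gamma)}\Big]\ge\ln S_\ell-\ell\ln\rho+\mathbb EX.$$

The claim follows from (9). ∎

### 6.5 The lower bound for symmetric constraints

*Proof of Proposition 7.* Start with an instance of the gap problem of Section 2.3.

**A gap for longest paths.** We check that the textbook reduction to Hamiltonian path [12] preserves the gap. Build a digraph with junctions $z_0,\dots,z_N$ and one vertex per clause. For variable $i$, add a row of vertices numbered $0,\dots,3d+2$, with arcs in both directions between consecutive vertices. Add arcs from $z_{i-1}$ to both ends of the row, and from both ends to $z_i$.

The $j$-th occurrence of the variable uses the row vertices $a$ and $a'$ at positions $3j-1$ and $3j$. If it is a positive occurrence in clause $c$, add $a\to c\to a'$. If it is negative, add $a'\to c\to a$. Call the row vertices at positions congruent to $1$ modulo $3$ **separators**.

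Replace each vertex $v$ by an undirected path $v^{\rm in},v^{\rm mid},v^{\rm out}$, and each arc $(u,v)$ by the edge $u^{\rm out}v^{\rm in}$. The resulting graph $H$ has maximum degree at most $4$ and $m=\Theta(N)$ edges. Put $\ell_0=|V(H)|-1\le m$. A **route** is a simple path from $z_0^{\rm in}$ to $z_N^{\rm out}$.

A satisfying assignment gives a route of length $\ell_0$. It crosses the rows of true variables rightwards and the others leftwards, and detours once through each clause.

Conversely, take a route that misses $k$ vertices, and select the arcs corresponding to its edges. Call $v$ **good** if the route visits $v^{\rm mid}$. A good row or clause vertex has exactly one selected incoming arc and one selected outgoing arc. Two opposite arcs between good vertices cannot both be selected, as they would close a cycle.

Consider a row whose vertices are all good. Its selected arcs cross each separator either rightwards or leftwards. If two consecutive separators both pointed towards the pair $a,a'$ between them, both $a$ and $a'$ would need an outgoing arc to a clause. At most one of them has such an arc. The case where both point away is symmetric. Thus the row has a single direction, and we set its variable to true iff that direction is rightwards. Assign the other variables arbitrarily.

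A selected arc from such a row to a clause must belong to a true literal. Otherwise its tail would already have a selected arc to a separator. So every good clause whose variables have entirely good rows is satisfied, and at most $dk$ clauses are violated. In a no-instance, every route therefore has length at most $\ell_0-\lambda m$, for a constant $\lambda>0$.

**Replacing edges by cliques.** Fix an integer $b$ with $(b/8)^\lambda\ge16$. Let $K\ge16$ be a power of $16$. Replace each edge of $H$ by a new clique on $K$ vertices with odds $(1+b/\sqrt K)/K$. Join all its vertices to both endpoints of the edge with odds $K^{-3/4}$. All these edges are present in both directions. Finally, attach a source to $z_0^{\rm in}$ and a sink to $z_N^{\rm out}$ with odds $1$.

The instance is symmetric, and $mK\le n\le2mK$. Let $\varphi$ equal $1$ on clique vertices and $4K^{1/4}$ on the vertices of $H$. Then $A\varphi\le\varphi$ on $H$, and $A\varphi\le1+(b+8)/\sqrt K$ on the cliques. Consequently,

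$$\rho\le1+\frac{b+8}{\sqrt K}\le1+(b+8)\sqrt{2m/n}.\tag{10}$$

A total path that enters a clique must leave it through the other endpoint. Hence $Z=\sum_P\Gamma^{|P|}$, where $P$ runs over the routes, $|P|$ is the length of $P$, and

$$\Gamma=\frac1{\sqrt K}\sum_{\ell=1}^K\Big(1+\frac b{\sqrt K}\Big)^{\ell-1}\prod_{i<\ell}\Big(1-\frac iK\Big)$$

is the weight of crossing one clique. For $\sqrt K/2<\ell\le\sqrt K$, the power is at least $b/2$ and the product is at least $1/2$. Thus $\Gamma\ge b/8$, whatever the value of $K$.

**Separating the two cases.** There are at most $2^m$ routes. A yes-instance has $Z\ge\Gamma^{\ell_0}$, while a no-instance has

$$Z\le2^m\Gamma^{\ell_0-\lambda m}\le2^{-3m}\Gamma^{\ell_0}.$$

For `EQE`, let $h_0$ be the entropy in bits of one clique crossing. Its first clique vertex is uniform, so $h_0\ge\log_2K$. Both $\Gamma$ and $h_0$ can be evaluated to the required precision in polynomial time by summing over the $K$ lengths. Given the route, the crossings are independent, so the total entropy is $\mathsf H(P)+h_0\,\mathbb E|P|$, with $0\le\mathsf H(P)\le m$.

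In a yes-instance, routes of length at most $\ell_0-\lambda m/2$ have probability at most $2^m\Gamma^{-\lambda m/2}\le2^{-m}$. Hence $\mathbb E|P|\ge\ell_0-\lambda m/2-1$. Suppose that $m$ and $\log_2K$ are at least $8/\lambda$. The entropy is then at least $h_0(\ell_0-5\lambda m/8)$ in a yes-instance, and at most $h_0(\ell_0-7\lambda m/8)$ in a no-instance. Since $\ell_0\le m$, an FPTAS for either problem separates the cases with a constant $\varepsilon$.

**Choosing $K$.** If $K$ is within a factor $16$ of a sufficiently large power of $m$, then (10) gives $\rho\le1+n^{-1/2+\delta}$. This proves the claim under P ≠ NP.

Alternatively, fix $\eta>0$ and take $2^{\eta m}\le K<16\cdot2^{\eta m}$. Then (10) gives $\rho\le1+O(\eta^{-1/2}\sqrt{\ln n/n})$, so the instance is in the class defined by $\alpha$ for large $m$. An FPTAS would solve the gap problem in time $2^{O(\eta N)}$ for every $\eta>0$, contradicting Gap-ETH. ∎

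## 7 Related work

**Counting paths.** The exact results for `ASPath` and `SPath` are in [1, 4]. Randall and Sinclair [13] give a randomized algorithm for self-avoiding walks on lattices, whose polynomial running time rests on a conjecture. Panolan et al. [14] and Koana [15] approximately count paths on $k$ vertices in arbitrary digraphs in randomized time $2^k\,\mathrm{poly}(n,1/\varepsilon)$. Our schemes restrict the weights and place no bound on the path length. We know of no earlier deterministic FPTAS for the classes in Corollary 8.

**Compression.** Our compression step is the greedy form of Maurey's argument [16]. It is close to kernel herding, which was applied to particle filters in [17]. Yin and Zhang [18] use $L^2$ compression inside a dynamic program for deterministic approximate counting. The ingredients specific to paths are the first-conflict representation (4) and the potential $\Psi$. The joining inequality is a form of the classical bubble bound [19], and learning $g$ through gradual changes of weight follows Jerrum, Sinclair and Vigoda [20].

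**Self-intersections.** Slade [21] analyzes the critical window of self-avoiding walk on the complete graph, and our clique gadget works in that window. Birthday bounds for Markov chains under mixing assumptions appear in [22]. We also recall a preprint of Dozier on the birthday paradox for non-backtracking walks on regular graphs, which addresses a conjecture of Alon and Peres. Proposition 5 needs neither regularity nor mixing. Its return estimate is the argument behind Kac's lemma [23].

**Approximate compilation.** Lower bounds for approximate `d-DNNF` compilation are developed in [24]. Proposition 1 combines the rectangle method of [11] with the idea behind the disjointness bound of Babai, Frankl and Simon [25].

## 8 Conclusion

Once a relative error is allowed, the tractability of `PQE` and `EQE` on acyclic path constraints extends deterministically past spectral radius one. The window has width $\Theta(\ln n/n)$ in general under ETH, and width $\Theta(\sqrt{\ln n/n})$ for symmetric odds under Gap-ETH.

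Our polynomials have high degree, so the algorithms are not practical as they stand. It remains open whether ETH alone gives the exact symmetric window. It would also be useful to find the best constant in Proposition 5.
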